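# Collaborative PAC Learning under Bounded Noise: A Class-by-Class Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

In collaborative PAC learning, $k$ players with different distributions learn one target concept. With clean labels, $\tilde O((d+k)/\epsilon)$ samples suffice for every class of VC dimension $d$, whereas learning separately takes about $kd/\epsilon$. We determine how much of this saving survives when each label is flipped with an unknown probability of at most $\eta<1/2$, which may depend on the player and the instance.

The answer is given by a new combinatorial parameter, the *block star number* $s_k$, which lies between $d$ and $kd$. For every binary VC class with at least three functions, every fixed $\eta\in(0,1/2)$, and every $\epsilon$ below a constant multiple of $\eta$, the sample complexity is $\tilde\Theta((s_k+k)/\epsilon)$. This holds whether the players receive separate classifiers or share one. Thus parities keep polylogarithmic overhead when $k\le d$, while for halfspaces collaboration saves at most polylogarithmic factors.

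Up to logarithmic factors and an additive $k/\epsilon$, the same quantity is the sample size needed for noiseless uniform convergence across the players. The barrier that noiseless collaborative algorithms avoid is therefore the true cost under noise. Our upper bounds concern samples only, and we make no claim of computational efficiency.

## 1 Introduction

A group that pools its data needs to know which of its members are still poorly served, so that it can collect more data from them. With clean labels this is easy to find out: each member counts the mistakes of the current classifier on a few examples.

Suppose instead that $k$ clinics want to learn the same diagnostic rule, and that their records contain errors whose frequency varies with the clinic and the patient. One clinic finds that the proposed rule contradicts a tenth of its records. The rule may be correct and the records noisy, or the records may be correct and the rule wrong. Counting mistakes does not distinguish these cases. If distinguishing them costs as much as learning, then the clinic has gained nothing by collaborating.

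We study this issue in the model of Blum, Haghtalab, Procaccia and Qiao [4]. There are $k$ players and a common target $f^*$ in a class $\mathcal F$ of VC dimension $d$. The target must be learned to error $\epsilon$ on every player's distribution. The *personalized* variant allows one classifier per player, and the *centralized* variant requires a single classifier. The *overhead* is the ratio of the sample complexity for $k$ players to that for one. Blum et al. showed that, with clean labels and $k=O(d)$, every class has polylogarithmic overhead.

We add bounded (Massart) noise. For one player, a constant noise bound changes the sample complexity by at most logarithmic factors. For many players, Hanashiro, Shetty and Jaillet [8] recently showed that noise can make the overhead linear in $k$ for certain classes. This leaves the basic question open: *which classes benefit from collaboration under noise, and by how much?*

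### 1.1 Overview of Results

The block star number $s_k=s_k(\mathcal F)$ is the largest total size of $k$ disjoint sets, each of which can be shattered while all the others are held at one fixed labeling (Definition 2.1). It equals the VC dimension at $k=1$ and increases to the star number of Hanneke and Yang [10] as $k\to\infty$.

Let $\eta\in(0,1/2)$ be the noise bound, let $\gamma=1-2\eta$, and let $\Lambda=\ln\frac{2dk}{\gamma\epsilon\delta}$. Write $M_{\rm per}$ and $M_{\rm cen}$ for the optimal personalized and centralized sample complexities. Our main result, proved in Sections 3 and 4.1, is that there are absolute constants $c,C>0$ such that

$$
\frac{c}{\epsilon}\left(k+\frac{\eta^3}{\ln^3(2d)}\cdot\frac{s_k}{\gamma^2}\right)
\;\le\; M_{\rm per}\;\le\; M_{\rm cen}\;\le\;
\frac{C\Lambda^5}{\epsilon}\left(k+\frac{s_k}{\gamma^2}\right)
\tag{1}
$$

for every VC class with at least three functions, whenever $\epsilon\le c\eta$ and $\delta\le 0.1$. When $\eta$ is bounded away from zero, the two sides agree up to logarithmic factors, including in their dependence on $\gamma$.

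In this range, for fixed $\eta$ and $k\le d$, the overhead is $\tilde\Theta(s_k/d)$. The following examples are verified in Appendix B.

| Class | $s_k$ | Overhead, up to logarithmic factors |
|---|---|---|
| Parities on $\{0,1\}^d$ | $d$ | $1$ |
| One threshold on each of $d$ disjoint lines | at most $2d$ | $1$ |
| A class constructed for any fixed $a\in(0,1)$ | $\Theta(dk^a)$ | $k^a$ |
| Halfspaces in $\mathbb R^p$, $p\ge2$ | $\Theta(kd)$ | $k$ |
| Axis-parallel boxes in $\mathbb R^p$ | $kd$ | $k$ |

The main step is the upper bound. We give a procedure that takes a noisy sample and sets aside $\tilde O(s_k/\gamma^2)$ points as doubtful. It then recovers the true labels on the rest of a held-out portion with only $\tilde O(s_k/(\gamma^2k))$ mistakes *in total*. This can be far below $d$, and it is small enough to let us certify individual players.

In Section 4.2 we return to the uniform convergence sample size defined in [4]. Blum et al. showed that it is $\Omega(kd/\epsilon)$ for one class, and observed that their algorithms avoid this cost. We show that for every class it lies between $\Omega((s_k-1)/\epsilon)$ and $\tilde O((s_k+k)/\epsilon)$. By (1), it cannot be avoided under constant noise.

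Appendix C shows that the target has to be shared quite accurately. Suppose that, in addition to constant noise, each player's concept may differ from $f^*$ on mass $\epsilon/100$. Then for small $\epsilon$, *every* class needs $\tilde\Omega(kd/\epsilon)$ samples, provided $\ln k\le d/\mathrm{polylog}(d)$.

### 1.2 Related Work

The noiseless centralized bound of [4] was sharpened in [6, 12]. Agnostic multi-distribution learning [7, 13, 18] allows arbitrary labels and has sample complexity $\tilde\Theta((d+k)/\epsilon^2)$. Its benchmark is the best achievable error of the worst-off player. A player with clean labels may therefore receive a classifier whose error matches another player's noise rate, so those results do not recover the target.

The closest work is [8], which studies a shared target under bounded noise and identifies certification as the bottleneck. Its lower bounds use specially constructed classes and include an $\Omega(kd/\epsilon)$ bound when $d=O(1/\epsilon)$. We use the same device of hiding an alternative among $k$ players. Our bounds are tight for each class separately and require no relation between $d$ and $\epsilon$.

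The star number $s$ governs the label complexity of active learning [10]. Shrinking a ball of candidate hypotheses, and abstaining where they disagree, are standard ideas in active learning and selective classification [1, 16]. Under bounded noise these methods lead to bounds involving the product $sd$, which gives no saving over separate learning when $k\le d$. We avoid this product by discarding large shattered sets at each scale, in place of the whole disagreement region. A different notion built from shattered blocks, which constrains only earlier blocks, is the VC-eluder dimension of Hanneke and Xu [9].

Our lower bound uses the moment-matching method developed for support size estimation [14, 15, 17]. Blais, Ferreira Pinto and Harms [3] earlier used support size lower bounds for testing VC classes.

## 2 Model

Let $\mathcal F\subseteq\{0,1\}^{\mathcal X}$ have finite VC dimension $d$ and at least three functions. We assume the usual measurability conditions. An instance consists of a target $f^*\in\mathcal F$ and, for each player $i\in[k]$, a distribution $D_i$ on $\mathcal X$ and a function $\eta_i:\mathcal X\to[0,\eta]$. A sample from player $i$ is a pair $(x,y)$, where $x\sim D_i$ and $y$ is $f^*(x)$ flipped with probability $\eta_i(x)$. Samples are independent.

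The learner knows $\mathcal F$ and $\eta$, and chooses adaptively which player to sample. Define
$$\mathrm{err}_i(f)=\Pr_{x\sim D_i}[f(x)\ne f^*(x)].$$
The excess risk of $f$ over player $i$'s Bayes risk lies between $\gamma\,\mathrm{err}_i(f)$ and $\mathrm{err}_i(f)$. For fixed $\eta$, our results therefore also hold for excess risk.

A personalized algorithm *$(\epsilon,\delta)$-learns* $\mathcal F$ if on every instance, with probability at least $1-\delta$, it outputs $f_1,\dots,f_k$ with $\mathrm{err}_i(f_i)\le\epsilon$ for all $i$. A centralized algorithm must also have $f_1=\dots=f_k$. The outputs need not lie in $\mathcal F$. The quantities $M_{\rm per}$ and $M_{\rm cen}$ are the least worst-case sample budgets of such algorithms. The notations $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide powers of $\Lambda$.

**Definition 2.1.** A *$k$-block star* consists of disjoint finite sets $X_1,\dots,X_k\subseteq\mathcal X$, possibly empty, and a labeling $z$ of their union, called the *center*. For every $i$ and every labeling of $X_i$, some $g\in\mathcal F$ must realize that labeling and agree with $z$ on all the other blocks. The *block star number* $s_k$ is the maximum of $\sum_i|X_i|$ over all $k$-block stars.

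Every block is shattered, so $d=s_1\le s_k\le kd$. Splitting the blocks into singletons shows that $\sup_k s_k$ is the star number.

We use Chernoff bounds, the Sauer–Shelah lemma, and the following two results.

**Fact 2.2** ([11]). For one distribution with noise bound $\eta$, empirical risk minimization over $\mathcal F$ on $O\big(\frac{1}{\gamma^2\epsilon}(d\ln\frac2{\gamma\epsilon}+\ln\frac1\beta)\big)$ samples has error at most $\epsilon$ with probability at least $1-\beta$.

**Fact 2.3** ([4, Theorem D.2]). Suppose some function in $\mathcal F$ mislabels mass at most $\epsilon/100$ under each of $k$ distributions on $\mathcal X\times\{0,1\}$. Then $O\big(\frac{\ln^2(2k)}{\epsilon}((d+k)\ln\frac2\epsilon+k\ln\frac1\delta)\big)$ samples suffice to find, with probability at least $1-\delta$, one classifier that mislabels mass at most $\epsilon$ under each.

## 3 Sample Complexity Upper Bounds

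We first treat the personalized setting and then reduce the centralized setting to it.

### 3.1 Personalized Setting

The outer loop is that of [4]: learn on the mixture of the remaining players, release those who are well served, and repeat. The new part is the test that decides whom to release.

A classifier trained on about $n$ noisy examples typically disagrees with $f^*$ on about $d$ of $n$ fresh points. These mistakes may all belong to one player, so its predictions cannot replace the true labels in a test. We need to reduce the number of mistakes to roughly one player's share of $s_k$.

Suppose that $f^*$ is known to lie within Hamming distance $t$ of a labeling $z$ of the sample, and let $B$ be the set of functions in this ball. We discard disjoint sets of size $v$ shattered by $B$ until none is left, where $t/v$ is polylogarithmic for constant $\gamma$. The block star number limits how many points are discarded. On the remaining points $B$ has VC dimension below $v$, so fresh noisy labels locate $f^*$ within distance $t/2$. We then repeat with the smaller ball.

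For a sample of size $n\ge2$ and a confidence parameter $\beta$, put
$$
R=\lceil\log_2n\rceil,\qquad
Q=\left\lceil\frac{4R}{\gamma^2}\ln\frac{(n+1)R}{\beta}\right\rceil,\qquad
\Gamma(n)=6400\,RQ\log_2(n+1).
$$
A sample may repeat instances. We therefore work with indices $a\in[n]$ and identify $g\in\mathcal F$ with the vector $(g(x_a))_{a\in[n]}$.

---

**Algorithm 1** CLEAN$\big((x_a,y_a)_{a\in[n]},\beta\big)$

Give each index $R$ independent coins, each showing heads with probability $1/(2R)$. Let $H$ be the set of indices with no heads. Set $K\leftarrow[n]$, $U\leftarrow\emptyset$ and $z\leftarrow0$.

**For** $r=1,\dots,R$:

1. Let $v_r=\max\{2^{R-r},\lceil20s_k/k\rceil\}$. Let $B$ be the set of $g\in\mathcal F$ that differ from $z$ on at most $2Qv_r$ indices of $K$.
2. Choose a maximal family of disjoint $v_r$-subsets of $K$ shattered by $B$. Move their indices from $K$ to $U$.
3. Let $T$ be the indices in $K$ whose $r$-th coin shows heads. If $B\neq\emptyset$, replace $z$ by a member of $B$ that disagrees with the fewest labels in $T$.
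4. Set $K\leftarrow K\setminus T$.

**Return** $(H,U,z)$.

---

**Algorithm 2** NOISY PERSONALIZED LEARNING

Set $N\leftarrow[k]$ and $\beta\leftarrow\delta/(3\lfloor\log_2k\rfloor+3)$.

**While** $N\ne\emptyset$:

1. Using Fact 2.2, learn $f$ to error $\epsilon/128$, with confidence $1-\beta$, on the uniform mixture of the players in $N$.
2. Let $m\ge2$ be the least integer with $\epsilon m\ge128\,\Gamma(m|N|)\,s_k/|N|$ and $\epsilon m\ge96\ln(k/\beta)$. Draw $m$ fresh samples from each player in $N$, and run CLEAN on the pooled sample.
3. Let $H_i$ be the indices of $H$ that came from player $i$, and compute
$$c_i=|H_i\cap U|+|\{a\in H_i\setminus U:f(x_a)\ne z_a\}|.$$
4. For each $i\in N$ with $c_i\le\epsilon m/8$, set $f_i\leftarrow f$ and remove $i$ from $N$. If fewer than half of the players in $N$ were removed, stop and output arbitrary classifiers.

**Return** $f_1,\dots,f_k$.

---

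**Theorem 3.1.** For all $\eta\in[0,1/2)$ and $\epsilon,\delta\in(0,1)$, Algorithm 2 $(\epsilon,\delta)$-learns $\mathcal F$ in the personalized setting using
$$O\left(\frac{\Lambda^5}{\epsilon}\left(\frac{s_k}{\gamma^2}+k\right)\right)$$
samples.

The first lemma bounds the number of points discarded in one round. The shattered sets need not form a block star, because a function that realizes a labeling of one set may disturb the others. We show that a large block star can still be extracted from them.

**Lemma 3.2.** Let $K\subseteq[n]$, and let $B\subseteq\mathcal F$ consist of functions that differ from a labeling $z$ on at most $t$ indices of $K$. Suppose $B$ shatters each of $J$ disjoint sets $A_1,\dots,A_J\subseteq K$ of size $v\ge20s_k/k$. Then
$$Jv\le3200\,s_k\,\frac tv\,\log_2(n+1).$$

*Proof.* We may assume $J\ge1$, which implies $t\ge v$. Put
$$\ell=\log_2(n+1),\qquad w=\left\lfloor \frac{v}{20\ell}\right\rfloor,\qquad \rho=\frac{v}{80\ell t}\le1.$$
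For each $j$, fix $2^v$ *witnesses* in $B$, one for each labeling of $A_j$.

Select each set $A_j$ independently with probability $\rho$. The *footprint* of a witness for $A_j$ is the set of indices, in the selected sets other than $A_j$, on which it differs from $z$. Its expected size is at most $\rho t$. By Markov's inequality, its size exceeds $w$ with probability at most $\rho t/(w+1)\le1/4$.

Call $A_j$ *good* if more than half of its witnesses have footprints of size at most $w$. By Markov's inequality again, this has probability at least $1/2$. It is also independent of whether $A_j$ is selected. Hence we can fix a selection with $q\ge\rho J/2$ selected good sets.

Consider one such set $A_j$. There are at most $(n+1)^w\le2^{v/20}$ footprints of size at most $w$. So more than $2^{v-1}/(n+1)^w$ witnesses share one footprint $P_j$, with $|P_j|\le w\le v/20$. The number of these witnesses exceeds $2^{v/2}$. For $v\ge3$ this follows from $v-1-v/20\ge v/2$. For $v\le2$ we have $w=0$, and the number is an integer greater than $2^{v-1}$.

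These witnesses induce distinct labelings of $A_j$, and $\sum_{u\le v/10}\binom vu\le2^{v/2}$. By the Sauer–Shelah lemma, they shatter a set $X_j\subseteq A_j$ with $|X_j|>v/10$.

Keep $q'=\min\{q,k\}\ge1$ of the selected good sets. From the corresponding sets $X_j$, delete every index that lies in one of their $q'$ footprints. More than $q'v/10-q'v/20=q'v/20$ indices remain. Each remaining block is shattered by functions that agree with $z$ on all the other remaining blocks. In particular, the remaining indices carry distinct instances, and they form a block star with at most $k$ blocks. Thus
$$s_k>q'v/20.$$
Since $v\ge20s_k/k$, we cannot have $q'=k$. Therefore $\rho J/2\le q<20s_k/v$, which rearranges to the claim. $\square$

**Lemma 3.3.** Fix $x_1,\dots,x_n$, and suppose the labels $f^*(x_a)$ are flipped independently, each with probability at most $\eta$. The output of CLEAN has the following properties.

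1. Always, $|U|\le\Gamma(n)s_k$.
2. With probability at least $1-\beta$, the labeling $z$ differs from $f^*$ on at most $\Gamma(n)s_k/k$ indices of $H\setminus U$.

*Proof.* By Lemma 3.2 with $t=2Qv_r$, each round adds at most $6400\,Qs_k\log_2(n+1)$ indices to $U$. This proves the first property.

For the second, consider round $r$. Condition on the coins of earlier rounds and on the labels read so far, and suppose that $f^*\in B$. Let $K$ be the current set after Step 2. The labels and the $r$-th coins of its indices have not been used, so they have their original distribution. By maximality, $B$ shatters no $v_r$-subset of $K$. It therefore induces at most $(n+1)^{v_r-1}$ labelings of $K$.

Fix one such labeling $g$, and let it differ from $f^*$ on $\Delta$ indices of $K$. For each of these indices define
$$
\xi_a=\begin{cases}0&a\notin T,\\ 1&a\in T\text{ and }y_a=f^*(x_a),\\-1&\text{otherwise.}\end{cases}
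$$
Step 3 can choose $g$ only if $\sum_a\xi_a\le0$. The $\xi_a$ are independent. Since
$$(1-\eta)e^{-\gamma}+\eta e^{\gamma}=\cosh\gamma-\gamma\sinh\gamma\le1-\gamma^2/2,$$
we have $\mathbb E\,e^{-\gamma\xi_a}\le1-\gamma^2/(4R)$. Thus $g$ is chosen with probability at most $e^{-\gamma^2\Delta/(4R)}$.

We claim that, except with probability $\beta/R$, the new $z$ differs from $f^*$ on at most $Q(v_r-1)$ indices of $K$. If $v_r=1$, then $B$ induces only the labeling $f^*$ on $K$, and the claim holds surely. If $v_r\ge2$, the failure probability is at most
$$\left((n+1)\,e^{-\gamma^2Q/(4R)}\right)^{v_r-1}\le\beta/R.$$

In the first round $f^*\in B$, because $2Qv_1\ge n$. Since $v_r\le2v_{r+1}$, success in round $r$ implies $f^*\in B$ in round $r+1$. Hence all rounds succeed with probability at least $1-\beta$. At the end $K=H\setminus U$, and the number of mistakes there is at most
$$Q(v_R-1)\le20Qs_k/k\le\Gamma(n)s_k/k.\qquad\square$$

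We can now analyze the full algorithm.

*Proof of Theorem 3.1.* Consider one iteration. The mixture in Step 1 has noise bound $\eta$. So with probability at least $1-\beta$, the average of $\mathrm{err}_i(f)$ over $N$ is at most $\epsilon/128$. In that case at most $|N|/4$ players have $\mathrm{err}_i(f)>\epsilon/32$.

Let $e_i$ be the number of indices in $H_i$ on which $f$ differs from $f^*$. Given $f$, it is binomial with parameters $m$ and $h\cdot\mathrm{err}_i(f)$, where $h=(1-\frac1{2R})^R\in[\frac12,1]$. By Chernoff bounds, except with probability $ke^{-\epsilon m/96}\le\beta$, every $i\in N$ satisfies
$$
\mathrm{err}_i(f)>\epsilon\ \Rightarrow\ e_i\ge\frac{\epsilon m}4,
\qquad
\mathrm{err}_i(f)\le\frac\epsilon{32}\ \Rightarrow\ e_i\le\frac{\epsilon m}{16}.
$$
By Lemma 3.3 and the choice of $m$, we have $|U|\le\epsilon m|N|/128$. Moreover, except with probability $\beta$, every $i\in N$ satisfies
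$$
e_i-\frac{\epsilon m}{128}\;\le\; c_i\;\le\; e_i+|H_i\cap U|+\frac{\epsilon m}{128}.
$$

Assume that none of these three failures occurs. A player with $\mathrm{err}_i(f)>\epsilon$ has $c_i>\epsilon m/8$ and is not released. At most $|N|/4$ players have $|H_i\cap U|>\epsilon m/32$. Hence at least half of the players have both $\mathrm{err}_i(f)\le\epsilon/32$ and $|H_i\cap U|\le\epsilon m/32$. Each of them has
$$c_i\le\left(\tfrac1{16}+\tfrac1{32}+\tfrac1{128}\right)\epsilon m<\tfrac18\epsilon m$$
and is released. There are at most $\lfloor\log_2k\rfloor+1$ iterations, so a union bound proves correctness.

Finally, $\Gamma(n)=O(\gamma^{-2}\ln^3(n)\ln(n/\beta))$ and $s_k\le kd$. Step 2 therefore draws $O((s_k\Lambda^4/\gamma^2+k\Lambda)/\epsilon)$ samples. This expression also bounds the cost of Step 1, because $d\le s_k$. Summing over the iterations gives the stated bound. $\square$

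### 3.2 Centralized Setting

Once every player has an accurate classifier, the players can relabel their own data, which removes almost all of the noise.

**Theorem 3.4.** The sample bound of Theorem 3.1 also holds in the centralized setting.

*Proof.* Run Algorithm 2 with parameters $(\epsilon/200,\delta/2)$. Let $D_i'$ be the law of $(x,f_i(x))$ for $x\sim D_i$. If the run succeeds, then $f^*$ mislabels mass at most $\epsilon/200$ under each $D_i'$. Apply Fact 2.3 to these distributions with parameters $(\epsilon/2,\delta/2)$. The resulting classifier $f$ has $\mathrm{err}_i(f)\le\epsilon/2+\epsilon/200$ for every $i$. The additional cost is $O((d+k)\Lambda^3/\epsilon)$. $\square$

## 4 Sample Complexity Lower Bounds

We now show that every block star yields a hard instance, and then relate block stars to uniform convergence.

### 4.1 A Matching Lower Bound for Each Class

**Theorem 4.1.** There is an absolute constant $c>0$ such that, for every class $\mathcal F$ as in Section 2 and all $k\ge1$, $\eta\in(0,1/2)$, $\epsilon\le c\eta$ and $\delta\le0.1$,
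$$M_{\rm per}\ge\frac c\epsilon\left(k+\frac{\eta^3s_k}{\gamma^2\ln^3(2d)}\right).$$

Some relation between $\epsilon$ and $\eta$ is needed. If $\eta\le\epsilon/200$, then Fact 2.3 gives $\tilde O((d+k)/\epsilon)$ samples for every class.

**Hard instances for one block.** A *source* is a triple consisting of a distribution, a concept, and a noise function bounded by $\eta$. We construct two random sources that are hard to tell apart. The first has the all-zero concept, and the second has a concept that cannot be learned from few samples. The proof is in Appendix A.

**Lemma 4.2.** There are absolute constants $c_1,C_1>0$ with the following property. Let $b\ge1$ and $\epsilon\le c_1\eta$, and put
$$\nu(b)=\frac{c_1\eta^3b}{\gamma^2\epsilon\ln^3(2b)},\qquad n=\lfloor\nu(b)\rfloor.$$
There are two random sources on $[b]\cup\{\bot\}$, the *null* and the *alternative*, such that:

1. The null concept is identically zero, and the alternative concept is zero at $\bot$.
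2. The laws of $n$ samples from the two random sources are within total variation distance $0.1$.
3. Every estimator given $n$ samples from the alternative has error greater than $\epsilon$ with probability at least $0.4$.
4. In both sources, every point of $[b]$ has mass at most $C_1\epsilon\ln^2(2b)/(\eta b)$.

*Proof of Theorem 4.1.* Among any three distinct binary functions, there are two that agree at one point and differ at another. Fix such points $x^0$ and $x^1$, respectively.

We first find blocks $X_1,\dots,X_k$ of total size at least $s_k/2$, and a point $\bot$ outside them. Each block will be shattered by functions that agree with a fixed center on $\bot$ and on the other blocks. If $s_k\ge2$, take a largest block star and remove one of its points to serve as $\bot$. If $s_k=1$, take $X_1=\{x^1\}$ and $\bot=x^0$. After relabeling, we may assume that the center is zero.

Let $\nu_i=\nu(|X_i|)$ for nonempty blocks and $\nu_i=0$ otherwise. In the *null experiment*, each player with a nonempty block independently receives a null source on $X_i\cup\{\bot\}$. The other players put all their mass on $\bot$. *Experiment $i$* is the same, except that player $i$ receives an alternative source. By the block star property, every outcome of these experiments is a valid instance with a common target in $\mathcal F$.

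Suppose an algorithm has budget $M<0.1\sum_i\nu_i$, and let $N_i$ be the number of samples it takes from player $i$. In the null experiment,
$$\sum_i\nu_i\Pr[N_i>\nu_i]\le\sum_i\mathbb E N_i\le M.$$
So some player $i$ with a nonempty block has $\Pr[N_i>\nu_i]<0.1$.

Truncate the algorithm when it requests more than $\lfloor\nu_i\rfloor$ samples from this player. The truncated run depends on $\lfloor\nu_i\rfloor$ samples from player $i$, and on independent randomness whose law is the same in both experiments. By property 2, truncation occurs in experiment $i$ with probability below $0.2$. By property 3, the truncated algorithm fails there with probability at least $0.4$. The original algorithm thus fails with probability greater than $0.2$, a contradiction. Since $|X_i|\le d$, we obtain
$$M_{\rm per}\ge0.1\sum_i\nu_i\ge\frac{c_1\eta^3s_k}{20\,\gamma^2\epsilon\ln^3(2d)}.$$

For the term $k/\epsilon$, use a different pair of sources. The null puts all its mass on $x^0$. The alternative moves mass $2\epsilon$ to $x^1$, whose target label is uniformly random. Neither has noise. In experiment $i$ only player $i$ gives mass to $x^1$, so the instances are valid. Properties 2 and 3 hold with $\nu_i=1/(20\epsilon)$, because $x^1$ is then seen with probability at most $0.1$. The same argument gives $M_{\rm per}\ge k/(200\epsilon)$. Averaging the two bounds completes the proof. $\square$

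Theorems 3.1, 3.4 and 4.1 together prove (1).

### 4.2 The Cost of Uniform Convergence

In this subsection labels are noiseless, so $\gamma=1$. Following [4], let $m^{(k)}_{\epsilon,\delta}$ be the least total sample size with the following property. For every instance, the total can be divided among the players so that, with probability at least $1-\delta$, every function in $\mathcal F$ consistent with all the samples has error at most $\epsilon$ for every player. The division may depend on the instance.

**Theorem 4.3.** For every class $\mathcal F$ as in Section 2 and all $\epsilon,\delta\in(0,0.1]$,
$$\frac{s_k-1}{60\epsilon}\;\le\; m^{(k)}_{\epsilon,\delta}\;\le\; O\left(\frac{(s_k+k)\Lambda^3}{\epsilon}\right).$$

Consequently, for fixed $\eta$ and in the range of (1), both noisy sample complexities are $\tilde\Theta(m^{(k)}_{\epsilon,\delta}+k/\epsilon)$.

*Proof.* The lower bound extends the construction of [4, Theorem 4.5]. Remove a point $\bot$ from a largest block star, and choose a target that agrees with the center. Player $i$ spreads mass $3\epsilon$ uniformly over $X_i$, if it is nonempty, and puts the rest on $\bot$.

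If the total is below $(s_k-1)/(60\epsilon)$, then some player $i$ receives fewer than $|X_i|/(60\epsilon)$ samples. By Markov's inequality, at least half of $X_i$ is unseen with probability at least $0.9$. Some function in $\mathcal F$ differs from the center on exactly these unseen points of the star. It is consistent with all the samples and has error at least $1.5\epsilon$ for player $i$.

For the upper bound, fix an instance and a nonempty set $N$ of players. Draw a sample $S_i$ of size $m$ from each $i\in N$. Let $V_i$ be the set of functions in $\mathcal F$ consistent with the samples of the other players in $N$. Let $u_i$ be the size of a largest subset of $S_i$ shattered by $V_i$. These subsets form a block star centered at $f^*$, so $\sum_iu_i\le s_k$. Hence at least half of the players in $N$ satisfy $\mathbb E u_i\le a$, where $a=2s_k/|N|$.

Fix such a player, and draw an independent ghost sample $S_i'$ of size $m$. The VC dimension of $V_i$ on $S_i\cup S_i'$ has expectation at most $2a$. It therefore exceeds $16a$ with probability at most $1/8$. This event is invariant under swaps between the two samples, and $V_i$ is independent of both. For $\epsilon m\ge8$, the double-sample argument [5] gives
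$$
\Pr\big[\exists g\in V_i\text{ consistent with }S_i:\ \mathrm{err}_i(g)>\epsilon\big]
\le2\left(\tfrac18+(2m+1)^{16a}\,2^{-\epsilon m/2}\right).
$$
The right side is at most $1/2$ for some $m=O((a+1)\Lambda/\epsilon)$.

Repeat the sampling independently $\lceil\log_2(k/\delta)\rceil$ times. Extra samples only shrink the set of consistent functions, so each of these players now fails with probability at most $\delta/k$. Remove them from $N$ and continue. The removed players are determined by expectations, so the resulting division depends only on the instance. Starting from $N=[k]$, there are $O(\ln(2k))$ phases, each using $O((s_k+k)\Lambda^2/\epsilon)$ samples. $\square$

## A Proof of Lemma 4.2

We begin with two distributions that have matching moments, only one of which gives mass to zero.

**Claim A.1.** There is an absolute constant $Z$ such that, for every integer $L\ge2$, there are distributions $P_0$ on $[1,L^2]$ and $P_1$ on $\{0\}\cup[1,L^2]$ with the following properties. Their first $L$ moments agree, their common mean is at most $Z$, and $P_1$ gives probability at least $1/Z$ to each of $0$ and $2$.

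*Proof.* Interpolate at the nodes $\mathcal T=\{1^2,2^2,\dots,L^2\}\cup\{2,3\}$. Every polynomial $q$ of degree at most $L$ satisfies
$$q(0)=\sum_{\tau\in\mathcal T}w_\tau q(\tau),\qquad w_\tau=\prod_{\sigma\in\mathcal T\setminus\{\tau\}}\frac{\sigma}{\sigma-\tau}.$$
For $j\in[L]$,
$$\prod_{u\in[L]\setminus\{j\}}\frac{u^2}{|u^2-j^2|}=\frac{2(L!)^2}{(L-j)!\,(L+j)!}\le2,$$
so $|w_{j^2}|\le12/|(j^2-2)(j^2-3)|$. The weights
$$w_2=3\prod_{u=1}^L\frac{u^2}{u^2-2},\qquad w_3=-2\prod_{u=1}^L\frac{u^2}{u^2-3}$$
are bounded uniformly in $L$, because the infinite products converge. Also $w_2\le-3$. It follows that $\sum_\tau\tau|w_\tau|\le Z$ for an absolute constant $Z$.

Let $W$ be the sum of the positive weights. Taking $q=1$ gives $W=1+\sum_{w_\tau<0}|w_\tau|$, and $1\le W\le Z$. The required distributions are
$$P_0=\frac1W\sum_{w_\tau>0}w_\tau\mathbf 1_\tau,\qquad P_1=\frac1W\Big(\mathbf 1_0+\sum_{w_\tau<0}|w_\tau|\mathbf 1_\tau\Big),$$
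where $\mathbf 1_\tau$ is the point mass at $\tau$. $\square$

Choose an absolute constant $b_0$ so that, for $b\ge b_0$, a binomial variable with parameters $b$ and $1/(2Z)$ is at least $b/(4Z)$ with probability at least $0.9$. We then take $c_1$ sufficiently small and $C_1$ sufficiently large.

### A.1 Small Blocks

Suppose $b<b_0$. Put mass $2\epsilon$ on one point of $[b]$, with noise rate $\eta$. Put the remaining mass on $\bot$, without noise. The concept at the chosen point is zero under the null and uniformly random under the alternative. It is zero elsewhere.

For small $c_1$ we have $n\le\eta/(100\gamma^2\epsilon)$. The KL divergence between the sample laws of the two possible concepts is
$$2n\epsilon\gamma\ln\frac{1-\eta}\eta\le\frac{2n\epsilon\gamma^2}\eta\le\frac1{50}.$$
By Pinsker's inequality, their total variation distance is at most $0.1$. This gives property 2. It also shows that any estimator mislabels the chosen point with probability at least $0.45$, which gives property 3. Properties 1 and 4 are immediate.

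### A.2 Large Blocks

Suppose $b\ge b_0$, and put
$$L=\lceil\log_2(50b)\rceil,\qquad\alpha=\frac{5Z\epsilon}{\eta b}.$$

**Construction.** Draw independent values $\tau_x$ for $x\in[b]$, from $P_0$ under the null and from $P_1$ under the alternative. Assign masses
$$\Pr[(x,1)]=\alpha\eta(1-\eta),\qquad\Pr[(x,0)]=\alpha(\eta^2+\gamma\tau_x).$$
Let $\mu=\alpha\sum_x(\eta+\gamma\tau_x)$ be their total. If $\mu\le1$, put the remaining mass on $(\bot,0)$. If $\mu>1$, put all the mass on $(\bot,0)$ instead. The concept is $1$ exactly at the points with $\tau_x=0$.

If $\tau_x=0$, then label $0$ has conditional probability $\eta$ at $x$. If $\tau_x\ge1$, then label $1$ has conditional probability at most $\eta(1-\eta)/(\eta+\gamma)=\eta$. The sources are therefore valid, and property 1 holds. Each point of $[b]$ has mass at most $\alpha(1+L^2)$, which gives property 4.

**Poisson approximation.** Since $\epsilon\le c_1\eta$, we have $\mathbb E\mu\le\alpha b(1+Z)\le0.01$. For $\mu\le1$, the laws $\mathrm{Bin}(n,\mu)$ and $\mathrm{Poi}(n\mu)$ are within total variation distance $\mu$ [2].

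Consider the following Poisson experiment. Given the $\tau_x$, draw an independent Poisson count for each $(x,y)\in[b]\times\{0,1\}$, with mean $n$ times the mass displayed above. Pad the resulting examples to length $n$ with copies of $(\bot,0)$, and shuffle them. If there are more than $n$ examples, return an arbitrary sample. We can couple this with the real experiment so that, except with probability $\mathbb E\min\{\mu,1\}\le0.01$, we have $\mu\le1$ and the two samples coincide.

In the Poisson experiment, the counts with label $1$ do not depend on the $\tau_x$. The count of $(x,0)$ has law
$$\pi_{\tau_x}=\mathrm{Poi}(\lambda+\theta\tau_x),\qquad\lambda=n\alpha\eta^2,\quad\theta=n\alpha\gamma.$$
If $n=0$, these laws coincide and the distance bounds below are trivial. Otherwise, for small $c_1$,
$$\kappa:=\frac{\theta^2}{\lambda}=\frac{n\alpha\gamma^2}{\eta^2}\le\frac1{4eL^3}.$$
A direct computation gives
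$$\sum_{j\ge0}\frac{\pi_\tau(j)\,\pi_{\tau'}(j)}{\pi_0(j)}=e^{\kappa\tau\tau'}.\tag{2}$$

**Property 2.** Let $\sigma=P_1-P_0$. Expand the exponential in (2) and use the matching moments:
$$
\sum_j\frac{\left(\int\pi_\tau(j)\,d\sigma\right)^2}{\pi_0(j)}
=\sum_{r>L}\frac{\kappa^r}{r!}\left(\int\tau^r\,d\sigma\right)^2
\le\sum_{r>L}\left(\frac{e\kappa L^4}{r}\right)^r\le4^{-L}.
$$
By the Cauchy–Schwarz inequality, the two laws of one point's count are within total variation distance $2^{-L}/2$. The $b$ points are independent, so the two Poisson experiments are within distance $b\,2^{-L}/2\le0.01$. The real experiments are therefore within distance $0.03$.

**Property 3.** By (2), the $\chi^2$ divergence of $\pi_2$ from $\pi_0$ is $e^{4\kappa}-1\le1$. Their total variation distance is thus at most $1/2$, and there is a distribution $\omega$ with $\pi_0\ge\omega/2$ and $\pi_2\ge\omega/2$ pointwise.

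Under the alternative, the joint law of $\tau_x$ and the count of $(x,0)$ therefore has a mixture component of weight $1/Z$ of the following form: the count has law $\omega$, and $\tau_x$ is independently uniform on $\{0,2\}$. Call $x$ *hidden* if it is generated from this component.

Given all counts and the set of hidden points, the concept labels of the hidden points are independent fair bits. For any estimator, the number of hidden points it mislabels is therefore binomial with parameters $b$ and $1/(2Z)$. This number is at least $b/(4Z)$ with probability at least $0.9$.

When the coupling succeeds, every point of $[b]$ has mass at least $\alpha\eta$. So in the real experiment, with probability at least $0.89$, the error is at least $\alpha\eta b/(4Z)=5\epsilon/4$. $\square$

## B Block Star Numbers of the Examples

**Parities.** Every point of a block star can be flipped alone. Taking the difference of two parities gives a parity that equals $1$ at that point and $0$ on the rest of the star. The points are therefore linearly independent over $\mathbb F_2$, and $s_k=d$.

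**Thresholds on $d$ disjoint lines.** On each line, only the two star points next to the center's threshold can be flipped alone. Hence $s_k\le2d$.

**Intermediate growth.** Let the domain be a disjoint union of sets $X_1,\dots,X_k$ with $|X_j|=\lceil dj^{a-1}\rceil$. Let $\mathcal F$ consist of the indicators of sets contained in a single $X_j$. Its VC dimension is $d$, and the entire domain is a block star. For fixed $a\in(0,1)$ and $k\le d$, this gives $s_k=\Theta(dk^a)$.

**Halfspaces.** Here $d=p+1$. Choose distinct unit vectors $u_1,\dots,u_k\in\mathbb R^2$, and let $X_i=\{u_i\}\times\{0,e_1,\dots,e_{p-2}\}$. Any labeling of $X_i$ is given by the sign of an affine function $\phi$ on $\mathbb R^{p-2}$. For small $\zeta>0$, the halfspace
$$\{(u,w):\langle u_i,u\rangle-1+\zeta\phi(w)>0\}$$
realizes this labeling and is zero on the other blocks. Thus $k(p-1)\le s_k\le k(p+1)$.

**Boxes.** Here $d=2p$, and boxes inside $[-1,1]^p$ shatter $\{\pm e_1,\dots,\pm e_p\}$. Taking $k$ distant translates gives $s_k=kd$.

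## C Extension to Approximately Shared Concepts

With clean labels, collaboration tolerates an $\epsilon/100$ discrepancy between each player's concept and the common target (Fact 2.3). Under noise this tolerance is lost, even for classes with a small block star number.

In the *approximately shared* setting, player $i$'s labels are a noisy version of its own concept $f_i^*$, with noise bound $\eta$. Its error is measured against $f_i^*$. We assume that some $f^*\in\mathcal F$ satisfies $\Pr_{x\sim D_i}[f_i^*(x)\ne f^*(x)]\le\epsilon/100$ for all $i$.

**Theorem C.1.** There are absolute constants $c,C>0$ such that the following holds. Let $\eta\in(0,1/2)$, $\epsilon\le c\eta$ and $\delta\le0.1$, and suppose that $d\ge C\eta^{-2}\ln^4(2d)\ln(2k)$. Then for every class of VC dimension $d$, personalized $(\epsilon,\delta)$-learning in the approximately shared setting requires at least
$$\frac{c\,\eta^4\,kd}{\gamma^2\epsilon\ln^5(2d)}$$
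samples.

*Proof.* Put $q=\lceil200C_1\ln^2(2d)/\eta\rceil$ and $b=\lfloor(d-1)/q\rfloor$. Identify $([b]\times[q])\cup\{\bot\}$ with a subset of a shattered set.

Let $X_1,\dots,X_k$ be the graphs of independent uniformly random maps $[b]\to[q]$. Two graphs share more than $2b/q$ points with probability at most $e^{-b/(3q)}$. By the assumption on $d$ and a union bound, we can fix graphs whose pairwise intersections all have size at most $2b/q$.

Run the experiments from the proof of Theorem 4.1 on these blocks. In the null experiment, let $f^*$ be zero on the shattered set. In experiment $i$, let $f^*$ equal player $i$'s concept on $X_i$ and zero on the rest of the shattered set.

Every other player $j$ keeps its null source. On its support, its concept differs from $f^*$ only within $X_i\cap X_j$. By property 4 of Lemma 4.2, this intersection has mass at most
$$\frac{2b}q\cdot\frac{C_1\epsilon\ln^2(2b)}{\eta b}\le\frac\epsilon{100}.$$
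All the instances are therefore valid. The truncation argument of Theorem 4.1 gives the lower bound $0.1\,k\,\nu(b)$, and $b=\Omega(\eta d/\ln^2(2d))$. $\square$
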